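# Structured Preconditioners without Projection: A Rank Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex guarantees for AdaGrad, one-sided Shampoo and other methods with well-structured preconditioners need bounded iterates, which standard implementations do not enforce. We classify the worst-case complexity of the unprojected methods on Lipschitz convex functions. It is governed by the *rank* of the preconditioner set, the largest number of distinct eigenvalues that a preconditioner can have. Once the blocks are wide enough, the number of iterations on problems of size $K$ is $K^{O(1)}$ for rank one, $K^{\Theta(\log K)}$ for rank two, and infinite for rank three or more. This holds for commutative and noncommutative preconditioners alike. For example, one-sided Shampoo reaches every accuracy on matrices with two rows, but with three rows it can remain suboptimal forever, even with exact gradients. The failure extends to smooth stochastic problems and, under bounded unbiased noise, to full-matrix AdaGrad in dimension six.

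## 1 Introduction

Adaptive optimizers such as AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) and Shampoo (Gupta et al., 2018) rescale each gradient by a preconditioner built from the gradients seen so far. They differ in which preconditioners they allow. Xie et al. (2025) gave a single analysis for all allowed sets that are the positive part of a matrix algebra. By comparing the resulting upper bounds, they argued that a larger set can give a slower method.

Those bounds contain the largest distance between an iterate and the optimum. In theory a projection controls this distance. In practice the projection is omitted, and for Shampoo it would be an expensive optimization problem of its own. So the theory does not say whether the methods in use converge on Lipschitz convex problems, or how the answer depends on their structure. We settle both questions in terms of one integer attached to the algebra.

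| Algorithm | Rank | Worst case without projection |
|---|---|---|
| AdaGrad-Norm | 1 | $K^{O(1)}$ steps (known) |
| Layerwise AdaGrad, two layers | 2 | $K^{\Theta(\log K)}$ steps |
| One-sided Shampoo, $d_L=2$ | 2 | $K^{\Theta(\log K)}$ steps |
| Layerwise AdaGrad, three layers of size $\ge4$ | 3 | can fail to converge |
| One-sided Shampoo, $d_L\ge3$, $d_R\ge12$ | $d_L$ | can fail to converge |
| Diagonal AdaGrad, $d\ge24$ | $d$ | can fail to converge |
| Full-matrix AdaGrad, $d\ge6$ | $d$ | can fail under bounded noise |

*Table 1. Consequences of Theorems 3.4 and 4.1–4.3. Every row except the last uses exact gradients.*

### 1.1 Main contributions

- **A trichotomy for every well-structured preconditioner set** (Theorem 3.3). The rank decides whether the complexity is polynomial, quasi-polynomial or infinite.
- **Matching bounds at the threshold.** A determinant potential proves convergence for rank at most two, with or without noise (Theorem 3.4). For rank two it gives $K^{O(\log K)}$ steps, and the order of the exponent is optimal (Theorem 4.1).
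- **Failure immediately above the threshold** (Theorems 4.2 and 4.3). For every learning rate, one fixed function in fixed dimension defeats the last, best and average iterate. The run may start arbitrarily close to a minimizer.

### 1.2 Notations

We write $\mathcal S^d$ and $\mathcal S^d_+$ for the symmetric and the positive semidefinite matrices, $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and $\|x\|_A^2=x^\top Ax$. Distances and Lipschitz constants are Euclidean. The objective $f$ is convex and has a minimizer $x^*$. We put $f^*=f(x^*)$ and $\bar x_T=\frac1T\sum_{t\le T}x_t$. Matrix parameters have size $d_L\times d_R$.

## 2 Background: Unified Bounds with an Uncontrolled Diameter

Following Xie et al. (2025), a set $\mathcal H$ is *well-structured* if $\mathcal H=\mathcal K\cap\mathcal S_+^d$ for a matrix algebra $\mathcal K$ containing $I$. Given $\eta,\epsilon>0$ and $g_t\in\partial f(x_t)$, the unprojected AdaReg method (Gupta et al., 2017) is

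$$
M_t=\epsilon I+\sum_{j\le t}g_jg_j^\top,\qquad 
H_t=\operatorname*{arg\,min}_{H\in\mathcal H}\ \langle M_t,H^{-1}\rangle+\eta^2\operatorname{Tr}H,\qquad 
x_{t+1}=x_t-H_t^{-1}g_t .
$$

Scalar, blockwise scalar, diagonal and arbitrary matrices give AdaGrad-Norm, layerwise, diagonal and full-matrix AdaGrad. The set $\mathcal S_+^{d_L}\otimes I_{d_R}$ gives one-sided Shampoo, also called ASGO (An et al., 2025).

**Theorem 2.1** (Xie et al., 2025, Theorem 3.4). *Let $H$ range over the matrices in $\mathcal H$ of trace at most one. Put $D^2=\max_{t\le T}\sup_H\|x_t-x^*\|_H^2$ and $\Gamma^2=\inf_H\sum_{t\le T}\|g_t\|^2_{H^{-1}}$. Then*

$$
\sum_{t\le T}\big(f(x_t)-f^*\big)\le\Big(\frac{D^2}{2\eta}+\eta\Big)\big(\Gamma+d\sqrt\epsilon\big).
$$

Without a projection, $D$ depends on the run and may grow with $T$. This raises two questions.

**Question 1.** For which well-structured sets does the unprojected method reach every accuracy on every Lipschitz convex problem?

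**Question 2.** When it does, how many steps does it need?

## 3 Unified Analysis without Projection

### 3.1 The rank of a well-structured preconditioner set

Let $\mathcal J=\mathcal K\cap\mathcal S^d$, and let $\mathcal E$ be the orthogonal projection onto $\mathcal J$. The update has the known closed form (see Kovalev, 2025)

$$
x_{t+1}=x_t-\eta S_t^{-1}g_t,\qquad S_t=\mathcal E(M_t)^{1/2}.\tag{1}
$$

**Definition 3.1.** The *rank* $r$ of $\mathcal H$ is the largest number of distinct eigenvalues of a matrix in $\mathcal H$.

This is the rank of $\mathcal J$ as a Euclidean Jordan algebra. Each $A\in\mathcal J$ has $r$ Jordan eigenvalues, and $\det_{\mathcal J}A$ denotes their product. The next proposition is proved in Appendix A.

**Proposition 3.2.** *Let $\omega_t=1/\det_{\mathcal J}S_t$ and $Q_t=\omega_tS_t$. Then $\omega_t\le\omega_{t-1}$ and $Q_t\preceq Q_{t-1}$. If all gradients have norm at most $G$, then $\omega_t\ge(\epsilon+G^2t)^{-r/2}$.*

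Distances measured in the shrinking metrics $Q_t$ telescope without any diameter. The price is that step $t$ receives weight $\omega_t$. The series $\sum_tt^{-r/2}$ diverges exactly when $r\le2$, and this turns out to be the true threshold.

### 3.2 The trichotomy

The set $\mathcal H\otimes I_n$ has the same structure and rank as $\mathcal H$, with blocks $n$ times as wide. Fix $\mathcal H$ and $\eta,\epsilon,R>0$. Let $N_{\mathcal H}(K)$ be the supremum of $\inf\{t:f(x_t)-f^*\le1\}$ over

- all $n\le K$,
- all $K$-Lipschitz convex $f$ on $\mathbb R^{dn}$, and
- all runs of AdaReg with $\mathcal H\otimes I_n$ that start within distance $R$ of a minimizer.

Thus $1/K$ is the target accuracy relative to the Lipschitz constant.

**Theorem 3.3** (Rank trichotomy). *For every well-structured $\mathcal H$ of rank $r$, all $\eta,\epsilon,R>0$ and all sufficiently large $K$,*

$$
N_{\mathcal H}(K)=\begin{cases}K^{O(1)}&r=1,\\ K^{\Theta(\log K)}&r=2,\\ \infty&r\ge3.\end{cases}
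$$

The lower bounds are Theorems 4.1 and 4.2. The upper bounds follow from the next result.

### 3.3 Convergence for rank at most two

**Theorem 3.4.** *Let $\mathcal H$ be well-structured of rank $r\le2$, and let $f$ be convex and $G$-Lipschitz.*

*(a) Let $K\ge2$ be an upper bound on $d$, $G$, $\|x_1-x^*\|_2$, $\eta^{\pm1}$, $\epsilon^{\pm1}$ and $1/\delta$. With exact subgradients, $f(x_t)-f^*\le\delta$ for some $t\le K^{O(1)}$ if $r=1$, and for some $t\le K^{O(\log K)}$ if $r=2$. The constants are absolute.*

*(b) If $\|g_t\|_2\le G$ and the conditional mean of $g_t$ given the past lies in $\partial f(x_t)$, then $\inf_tf(x_t)=f^*$ almost surely.*

For rank two, part (a) gives a best-iterate error of $\exp(-\Omega(\sqrt{\log T}))$. Telescoping alone gives only a rate polynomial in $1/\log T$. The improvement comes from showing that, whenever time is multiplied by a polynomial factor, either the gap or the $Q_t$-distance to $x^*$ shrinks by a constant factor. The proof is in Appendix B.

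## 4 Lower Bounds for Rank Two and Above

### 4.1 Our results

**Theorem 4.1.** *Fix a well-structured $\mathcal H$ of rank two and $\eta,\epsilon,R>0$. For every large $K$ there are $n=O(\log K)$, a $K$-Lipschitz convex $f$ and a starting point within distance $R$ of a minimizer such that AdaReg with $\mathcal H\otimes I_n$ has $f(x_t)-f^*\ge2$ for the first $K^{\Omega(\log K)}$ steps.*

**Theorem 4.2.** *Fix $\eta,\epsilon,R>0$ and one of the following unprojected methods:*

- *AdaReg with $\mathcal H\otimes I_n$, where $\mathcal H$ is well-structured of rank at least three and $n\ge12$;*
- *layerwise AdaGrad with at least three layers of size at least four;*
- *diagonal AdaGrad with $d\ge24$, or two-sided Shampoo with $d_L,d_R\ge24$.*

*(a) There are a Lipschitz convex $f$ and a nonempty open set of points within distance $R$ of a minimizer with the following property. From almost every starting point in this set, $f$ is differentiable at every iterate, and*

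$$
f(x_t)-f^*\ge2\ \text{ for all }t,\qquad \liminf_{T\to\infty}f(\bar x_T)-f^*\ge2.\tag{2}
$$

*(b) There are i.i.d. convex, uniformly Lipschitz losses whose mean is $C^\infty$, has bounded Hessian and has a minimizer within distance $R$ of $x_1$, such that (2) holds almost surely for the mean loss.*

Part (b) satisfies the smoothness and noise assumptions of the stochastic convergence theorem of Xie et al. (2025), so the projection there cannot be dropped. If the noise may depend on the past, wide blocks are not needed.

**Theorem 4.3.** *Let $\mathcal H$ be any well-structured set of rank at least six, and let $\eta,\epsilon>0$. There are a Lipschitz convex $f$ with a minimizer, a starting point, and bounded, conditionally unbiased stochastic subgradients such that, with probability at least $1/2$, $f(x_t)-f^*\ge2$ for all $t$.*

### 4.2 The relay construction

All three theorems use one construction. We describe it informally here and give the proofs in Appendices C–E.

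Think of $\|x_t-x^*\|^2_{S_t}$ as a budget. Each step with a constant gap spends a constant amount of it. The budget is replenished when $S_t$ grows in a block where $x_t$ is far from $x^*$.

The $r$ blocks take turns. In stage $k$, block $k$ holds the iterate at distance $B_k$ and has eigenvalue $h_k$. This pays for about $T_k=B_k^2h_k$ steps, which do two jobs:

1. They *fill* the next block up to distance $B_{k+1}$, while its eigenvalue still has the old value $h_{k+1-r}$.
2. They *pump* that eigenvalue up to $h_{k+1}$ by oscillating across a kink of $f$.

Let $B_k$ grow roughly geometrically and put $h_k=B_k^\theta$. Filling is affordable if $B_{k+1}^2h_{k+1-r}\le B_k^2h_k$, that is, if $\theta(r-1)\ge2$. Bounded gradients can do the pumping if $h_k^2$ is at most about $T_k$, that is, if $\theta\le2$.

No $\theta$ works for $r=1$. For $r=2$ only $\theta=2$ works, and the constant-factor losses of each stage stop the relay after about $\log K$ stages. For $r=3$ there is room to absorb all losses.

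## 5 Related Work

**Convergence without projection.** The scalar method is well understood on unbounded domains (Liu et al., 2023; Attia and Koren, 2023), and the rank-one case is included for completeness. Traoré and Pauwels (2021) prove that diagonal AdaGrad converges on smooth convex functions with exact gradients, and they name noise and nonsmoothness as the next cases to study. Theorem 4.2 shows that their conclusion fails in both. Jiang et al. (2026) and Kovalev (2026) avoid Shampoo's projection by passing to a different, follow-the-regularized-leader update, to which our lower bounds do not apply.

**Negative results.** Orabona and Pál (2018) prove regret lower bounds for scale-free mirror descent on unbounded domains, using losses that change over time. The counterexample to Adam of Reddi et al. (2018) relies on a preconditioner that can decrease, which cannot happen here. Ou and Wang (2026) obtain constant worst-case expected error under finite-variance noise when there is no common bound on the iterates. Theorems 4.1 and 4.2(a) use a fixed function and no noise.

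**Techniques.** Dividing the one-step inequality by the accumulator, or by the product of the coordinate accumulators, is an idea of Liu et al. (2023). It is close to variable-metric quasi-Fejér monotonicity (Combettes and Vũ, 2013), and Proposition 3.2 is its Jordan-algebraic form. Using an earlier iterate as comparator follows Shamir and Zhang (2013). Theorem 4.2(b) uses randomized smoothing (Duchi et al., 2012).

## 6 Conclusion and Future Works

Without projection, enlarging the preconditioner set moves the worst-case complexity from polynomial to quasi-polynomial to infinite, and the rank says where each change occurs.

These are worst-case statements. The hard functions are chosen after $\eta$ and $\epsilon$, have Lipschitz constants much larger than $\sqrt\epsilon$, and involve very large constants. Narrow blocks are also not fully classified. In particular, we do not know whether full-matrix AdaGrad can fail in fixed dimension with exact gradients.

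## A Proof for Well-Structured Preconditioner Sets

The space $\mathcal J$ contains all polynomials in each of its elements, hence their spectral projections. Let $M\succeq0$, and let $\Pi$ project onto the negative eigenspaces of $\mathcal E(M)$. Then $\langle\mathcal E(M),\Pi\rangle=\langle M,\Pi\rangle\ge0$, so $\Pi=0$. Thus $\mathcal E$ preserves order.

For invertible $H\in\mathcal H$ we have $\langle M_t,H^{-1}\rangle=\langle S_t^2,H^{-1}\rangle$. The function $\langle S_t^2,H^{-1}\rangle+\eta^2\operatorname{Tr}H$ is minimized over all $H\succ0$ at $S_t/\eta\in\mathcal H$. This gives (1). Operator monotonicity of the square root gives $S_{t-1}\preceq S_t\preceq\sqrt{\epsilon+G^2t}\,I$.

We use two facts on Euclidean Jordan algebras (Faraut and Korányi, 1994, Theorem III.1.2, and Proposition III.4.2 applied to each simple ideal).

- Every $A\in\mathcal J$ equals $\sum_{i=1}^r\lambda_i\Pi_i$, where the $\Pi_i\in\mathcal J$ are mutually orthogonal minimal nonzero projections summing to $I$. Here $\det_{\mathcal J}A=\prod_i\lambda_i$.
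- For $A,B\in\mathcal J$, $\det_{\mathcal J}(BAB)=(\det_{\mathcal J}B)^2\det_{\mathcal J}A$.

**Proof of Proposition 3.2.** The matrix $A=S_{t-1}^{-1/2}S_tS_{t-1}^{-1/2}\in\mathcal J$ has all eigenvalues at least one. Hence $I\preceq A\preceq(\det_{\mathcal J}A)I=(\omega_{t-1}/\omega_t)I$, which gives both monotonicity claims. The last claim follows from the upper bound on $S_t$. ∎

We record two more facts. First, let $e_t=\|g_t\|^2_{S_t^{-1}}=\langle S_t^2-S_{t-1}^2,S_t^{-1}\rangle$. Expanding $\operatorname{Tr}[(S_t-S_{t-1})S_t^{-1}(S_t-S_{t-1})]\ge0$ shows that $e_t\le2\operatorname{Tr}(S_t-S_{t-1})$. So

$$
\sum_{j\le t}e_j\le2d\sqrt{\epsilon+G^2t}.\tag{3}
$$

Second, if $\Pi$ is a minimal projection, then $\Pi A\Pi$ is a multiple of $\Pi$ for each $A\in\mathcal J$. Otherwise one of its spectral projections would split $\Pi$. So every unit vector $z$ in the range of $\Pi$ satisfies

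$$
\mathcal E(zz^\top)=\Pi/\operatorname{Tr}\Pi.\tag{4}
$$

## B Proof for Rank at Most Two

This appendix proves Theorem 3.4. Write $\Delta_t=f(x_t)-f^*$. For every $z$,

$$
\|x_{t+1}-z\|_{S_t}^2=\|x_t-z\|_{S_t}^2-2\eta\langle g_t,x_t-z\rangle+\eta^2e_t.\tag{5}
$$

By (3), $\sum_{j\le t}e_j\le c+\delta t/\eta$ with $c=2d\sqrt\epsilon+d^2G^2\eta/\delta$. Therefore

$$
\Psi_t:=\|x_{t+1}-x^*\|_{Q_t}^2+\eta^2\omega_t\Big(c+\delta t/\eta-\sum_{j\le t}e_j\Big)
$$

is a sum of two nonnegative terms. Proposition 3.2 and (5) give

$$
\Psi_t\le\Psi_{t-1}-\eta\omega_t\big(2\langle g_t,x_t-x^*\rangle-\delta\big).\tag{6}
$$

### B.1 Exact subgradients

Replacing $f$ by $f/\delta$ and $\epsilon$ by $\epsilon/\delta^2$ leaves the iterates unchanged, so take $\delta=1$. Suppose that $\Delta_t>1$ for all $t\le T$. By (6), $\Psi_t+\eta\sum_{j\le t}\omega_j\le\Psi_0\le K^{O(1)}$ for $t\le T$. For $r=1$, Proposition 3.2 now gives $T\le K^{O(1)}$.

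Let $r=2$. The same bound gives $\log T\le K^{O(1)}$ and $t\omega_t\le K^{O(1)}$. Both Jordan eigenvalues of $S_t$ are at most $K^{O(1)}\sqrt t$ and their product is $1/\omega_t$. So both are within a factor $K^{O(1)}$ of $\sqrt t$.

Put $\Phi_t=\|x_t-x^*\|^2_{Q_t}$. There is then an integer $P=K^{O(1)}$, larger than $K$ and than any absolute constant we need, such that for $t\le T$,

$$
\log T,\ \Phi_t,\ \sum_{j\le T}\omega_j\le P,\qquad \eta\omega_t\ge\frac1{Pt},\qquad \frac{I}{P\sqrt t}\preceq Q_t\preceq\frac{P\,I}{\sqrt t},
$$

$$
\eta G^2\|S_t^{-1}\|\le\frac P{\sqrt t},\qquad \eta^2\sum_{j=t}^T\omega_je_j\le\frac P{\sqrt t}.
$$

For $s\le t$, convexity, (5) and Proposition 3.2 give

$$
\|x_{t+1}-z\|^2_{Q_{t+1}}+2\eta\sum_{j=s}^t\omega_j\big(f(x_j)-f(z)\big)\le\|x_s-z\|^2_{Q_s}+\eta^2\sum_{j=s}^t\omega_je_j.\tag{7}
$$

**The gap is almost monotone.** We claim that

$$
\Delta_t\le\Delta_s+0.01\qquad\text{whenever }P^6\le s\le t\le T.\tag{8}
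$$

Let $\beta=P/\sqrt s$. For $s\le j\le T$ we have $\eta e_j\le\beta$ and $|\Delta_{j+1}-\Delta_j|\le\beta$. Let $s_i$ be the last index $j\in[s,t]$ with $\Delta_j\le\Delta_s+i\beta$, and let $W_i=\sum_{j=s_i}^t\omega_j$. Applying (7) on $[s_i,t]$ with $z=x_{s_i}$ gives

$$
\sum_{j=s_i}^t\omega_j(\Delta_j-\Delta_{s_i})\le\beta W_i/2 .
$$

Each difference $\Delta_j-\Delta_{s_i}$ here is nonnegative, and it exceeds $\beta$ for $j>s_{i+1}$. If $s_{i+1}<t$, then $s_{i+2}>s_{i+1}$, and hence $W_{i+2}\le W_i/2$. Since $W_i\ge\omega_t$ and $W_0/\omega_t\le P^3e^P$, we reach $s_i=t$ for some $i=O(P)$. So $\Delta_t\le\Delta_s+O(P^2/\sqrt s)$, which proves (8).

**Each window makes progress.** Let $s\ge P^6$ and $s'=256P^4s\le T$. Then $Q_{s'}\preceq Q_s/16$ and $\beta=P/\sqrt s\le P^{-2}$. By (7) with $z=x^*$,

$$
\Phi_{s'}+2\eta\sum_{j=s}^{s'-1}\omega_j\Delta_j\le\Phi_s+\beta.\tag{9}
$$

The second term on the left is at least $1/P$. Hence $\Phi_s\ge1/(2P)$ and $\beta\le0.01\Phi_s$. We claim that

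$$
\Phi_{s'}\Delta_{s'}\le0.97\,\Phi_s\Delta_s .
$$

If $\Delta_{s'}\le0.96\Delta_s$, this follows from (9). Otherwise (8) gives $\Delta_j\ge0.95\Delta_s$, and so $\Delta_s-\Delta_j\le\Delta_j/19$, throughout the window. Then (7) with $z=x_s$ and (9) give

$$
\|x_{s'}-x_s\|^2_{Q_{s'}}\le\frac{\Phi_s+\beta}{19}+\beta\le0.07\Phi_s .
$$

Therefore $\Phi_{s'}\le0.14\Phi_s+2\|x_s-x^*\|^2_{Q_{s'}}\le\Phi_s/2$. Also $\Delta_{s'}\le1.01\Delta_s$ by (8), and the claim follows.

The product $\Phi_s\Delta_s$ is at most $K^{O(1)}$ at $s=P^6$, because each step has length at most $\eta G/\sqrt\epsilon$. It is at least $1/(2P)$ at the start of every complete window. So there are $O(\log K)$ consecutive windows, and $T\le K^{O(\log K)}$. ∎

### B.2 Stochastic subgradients

Fix $\delta>0$. Replacing $\omega_t$ by $\omega_{t-1}$ in (6) costs at most $2\eta G\|x_t-x^*\|_2(\omega_{t-1}-\omega_t)$. Since $\|x_t-x^*\|_2^2\le\Psi_{t-1}/(\omega_{t-1}\sqrt\epsilon)$, this is at most $C(1+\Psi_{t-1})(\sqrt{\omega_{t-1}}-\sqrt{\omega_t})$ for a constant $C$. Conditioning on the past gives

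$$
\mathbb E_{t-1}\Psi_t\le(1+\alpha_t)\Psi_{t-1}+\alpha_t-\eta\omega_{t-1}(2\Delta_t-\delta),\qquad \alpha_t=C\,\mathbb E_{t-1}\big[\sqrt{\omega_{t-1}}-\sqrt{\omega_t}\big].
$$

The sum $\sum_t\alpha_t$ has finite mean. The theorem of Robbins and Siegmund (1971) states that if a nonnegative process satisfies such a recursion, with summable $\alpha_t\ge0$ and nonnegative subtracted terms, then the subtracted terms are summable almost surely.

Apply it to the process stopped at the first $t$ with $\Delta_t\le\delta$. If the process never stops, then $\sum_t\omega_t<\infty$, which contradicts Proposition 3.2 for $r\le2$. So it stops almost surely. Now let $\delta\to0$ along a sequence. ∎

## C Proof for the Relay

### C.1 The function

Let $r\in\{2,3\}$. There are $r$ blocks, indexed modulo $r$. Block $i$ has a coordinate $u_i$. *Register* $k$ is a pair of coordinates $(a_k,b_k)$ in block $k$.

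- For $r=2$, the stages are $k=0,\dots,J$ with $J\ge14$, and registers $0,\dots,J+2$ are distinct.
- For $r=3$, the stages are all $k\ge0$, and there are three registers, indexed modulo three.

Fix a large absolute integer $p$, and then a sufficiently large integer $q$. The following numerical parameters are not periodic in $k$.

| | $q_k$ | $\kappa_k$ | $A_k$ | $h_k$ | $\mu_0$ | $\tau_k$ |
|---|---|---|---|---|---|---|
| $r=2$ | $q$ | $q^J$ | $B_k$ | $B_0^{10}q^{7k}B_k^2$ | $q^J$ | $1$ |
| $r=3$ | $2^kq$ | $q_k^{10}$ | $2^{-k}B_k$ | $B_0^{10}B_k^{3/2}$ | $4$ | $\sqrt{B_k}$ |

Here $B_0=\kappa_0^p$ and $B_{k+1}=\kappa_kB_k$ for $k\ge-2$. Further set $\rho=B_0^{-6}$, $\iota_k=\kappa_k^{-5}$ and

$$
\gamma_k=\frac{\mu_k}{q_k},\quad \mu_{k+1}=\mu_k-3\gamma_k,\quad T_k=\frac{A_k^2h_k}{q_k^3\mu_k},\quad C_k^2=\frac{\gamma_kT_k}{h_{k+2-r}},\quad s_k^2=\frac{h_{k+1}^2}{T_k}.
$$

Define the linear functions $y_k=a_k/A_k$, $w_k=b_k/B_k$, $\phi_k=2y_k-w_k$ and $\zeta_k=b_{k+2}/C_k$. Let

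$$
f_k=\mu_k\phi_k-\gamma_k\zeta_k+\max\big\{-\gamma_ky_{k+1},\ -\gamma_kw_{k+1},\ s_k|u_{k+1}|-\gamma_k\big\},\qquad F=\max\Big\{0,\sup_kf_k\Big\}.
$$

Each $f_k$ is a maximum of four affine *pieces of type $k$*. The two containing $y_{k+1}$ or $w_{k+1}$ are *fill* pieces, and the two containing $\pm u_{k+1}$ are *pump* pieces. The term $\phi_k$ holds the value up, and $\zeta_k$ is the clock of stage $k$. Note that $F(0)=0=\min F$.

We use $\approx$ and $\lesssim$ for comparisons up to a factor $\kappa_k^{O(1)}$, with exponent independent of $p$. The parameters satisfy:

- **(P1)** $\mu_{k+1}\ge2$ and $A_k\le B_k$. Each of $A_k,B_k,h_k,T_k$ grows by a factor at least $q_k^3$ from $k$ to $k+1$. Also $q_k^3B_{k-1}\le C_k\le q_k^{-3}B_{k+1}$ and $q_kC_k\le\kappa_kA_k$.
- **(P2)** $B_{k+1}^2h_{k+1-r}\le q_k^{-3}\gamma_kT_k$ and $\iota_kh_{k+1}\le h_{k+1-r}$.
- **(P3)** $\tau_{k+2}\le\iota_k\min\{A_k,C_k\}$, $\rho s_k\le\iota_k\gamma_k$, $8s_k\le\rho h_{1-r}$ and $T_k\ge q_k^3$.
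- **(P4)** $T_k\approx B_k^2h_k$, and the register derivatives of type-$k$ pieces are $\lesssim1/B_k$ in absolute value.

For (P1) and (P4), note that $C_k=q^{-2}B_k$ if $r=2$, and $C_k=q_k^{-2}q_{k-1}^{15/2}A_k$ if $r=3$.

The first part of (P2) says $h_k/h_{k+1-r}\ge q_k^7\kappa_k^2(B_k/A_k)^2$. This is an equality for $r=2$, and for $r=3$ it follows from $8^{-15}q_k^{30}\ge q_k^{29}$. For the second part, $h_{k+1}/h_{k+1-r}$ equals $q^{14}\kappa_k^4$ if $r=2$, and is at most $\kappa_k^{9/2}$ if $r=3$.

For (P3), use $B_k\ge\kappa_k^p$ together with $s_k\approx B_0^5$ if $r=2$, and $s_k\approx B_0^5B_k^{-1/4}$ if $r=3$. In particular, $F$ is Lipschitz.

### C.2 The dynamics

A *relay run* is a finite or infinite sequence of *states*, each giving the values of the registers. Initially $a_0,b_0\in[B_0,B_0+4]$ and the other registers vanish. Block $i\in\{1-r,\dots,0\}$ starts with a *mass* in $[h_i^2,2h_i^2]$. Stage $k$ follows stage $k-1$ and ends as soon as $\zeta_k\ge1$. A step in stage $k$ has three parts.

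1. Choose any *query point* that is within $\tau_k$ of the state in each register coordinate and has all $|u_i|\le2\rho$.
2. Choose a piece of $F$ that is maximal there. If it is a pump piece of type $j$, add $s_j^2$ to the mass of block $j+1$.
3. Move each register coordinate by $-\alpha$ times its derivative in that piece, where
$$(h_0+m+\varsigma)^{-1/2}\le\alpha\le4m^{-1/2}.$$
Here $m$ is the mass of the coordinate's block, and $\varsigma$ is the sum of all squared register derivatives used so far.

Steps are named after their pieces.

**Lemma C.1.** *In every relay run the registers stay nonnegative, and the following hold.*

*(a) In stage $k$, $F\ge\mu_{k+1}\ge2$ at every allowed query point. The maximum there is attained, and only by pieces of type $k-1$ or $k$.*

*(b) At most $100T_k$ steps have type $k$, and a completed stage $k$ has at least $T_k/72$ steps.*

*(c) From the start of stage $k$ on, block $k$ has mass at least $h_k^2/81$.*

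**Proof.** The $b$-coordinates never decrease, and a step moves each register coordinate by at most one. Call a step of stage $l$ *regular* if its type $j$ is $l-1$ or $l$, it starts from a state with $\zeta_j\le7$, and it is among the first $100T_j$ steps of its type.

We argue by induction on time. Assume that all past steps are regular and that the current stage is $k$.

*Step 1: step sizes.* At a past step of stage $l$, (P4) gives $h_0+\varsigma\lesssim h_l$, so $h_0+\varsigma\le h_{l-2}^2$. Suppose that $i\ge\max\{l-2,1-r\}$ and that, up to that step, block $i$ has been pumped only by types below $i$. Its mass is then at most $2h_i^2+100\sum_{0\le j<i}h_{j+1}^2$. Hence in this block

$$
\alpha\ge\frac1{11h_i}.\tag{10}
$$

*Step 2: completed stages.* We prove by induction on $j\le k$ that (c) holds for $j$, and that at the start of stage $j$,

$$
y_j\ge1-O(q_j^{-3}),\qquad \tfrac12\le w_j\le1+O(q_j^{-3}),\tag{11}
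$$

with absolute constants. This holds for $j=0$, and (c) also holds initially for $1-r\le j<0$. Suppose it holds for all $l\le j$.

The steps of type $l\le j$ together move $y_l$ and $w_l$ by at most

$$
O\big(\mu_lT_l/(A_l^2h_l)\big)=O(q_l^{-3}).\tag{12}
$$

In stages $l$ and $l+1$ no other step lowers $a_l$, so these steps keep it nonnegative.

A fill step of type $l$ raises $y_{l+1}$ or $w_{l+1}$ only if its query value is at most one. By (P3), its state value is then at most $1+\iota_l$. So the steps of type $l$ raise $b_{l+1}$ by at most $2B_{l+1}$ in total. By regularity they raise $b_{l+2}$ by at most $8C_l$.

By (P1), the initial values and all steps of types below $j$ therefore contribute $O(B_{j-1})\le C_j/2$ to $b_{j+2}$, and $O(B_j)$ to $b_{j+1}$.

Now suppose stage $j$ is complete. By (c) for $j+2-r$, a step of type $j$ raises $\zeta_j$ by at most $36\gamma_j/(C_j^2h_{j+2-r})=36/T_j$. So the stage has at least $T_j/72$ steps of type $j$.

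Few of them are fill steps. During stage $j$, the values $y_{j+1}$ and $w_{j+1}$ are nonnegative and nondecreasing. Each type-$j$ fill step raises one of them by at least $\alpha\gamma_j/B_{j+1}^2$.

- Before the first type-$j$ pump step, (10) applies with $i=j+1-r$. By (P2), there are $O(q_j^{-3}T_j)$ fill steps in this period.
- At a pump step, both query values are at least $1-2\rho s_j/\gamma_j$, so both state values are at least $1-3\iota_j$. Afterwards (10) applies with $i=j+1$. So there are $O(1+\iota_jB_{j+1}^2h_{j+1}/\gamma_j)=O(q_j^{-3}T_j)$ further fill steps.

Hence there are at least $T_j/81$ pump steps. They add mass at least $h_{j+1}^2/81$ to block $j+1$, which proves (c). From the first of them to the end of the stage, $y_{j+1},w_{j+1}\ge1-3\iota_j$ and $w_{j+1}\le1+2\iota_j+O(B_j/B_{j+1})$. This proves (11) for $j+1$.

*Step 3: $f_k$ is large.* During stage $k$, register $k$ is changed only by steps of type $k$ and by fill steps of type $k-1$. By (11), (12) and the bound on fill steps, $\phi_k\ge1-O(q_k^{-3})$. Also $\zeta_k<1$, and the maximum in the definition of $f_k$ is at least $-\gamma_k$. So at every allowed query point,

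$$
f_k\ge\mu_k\phi_k-\gamma_k\zeta_k-\gamma_k\ge\mu_{k+1}+\gamma_k/2.\tag{13}
$$

*Step 4: the other $f_j$ are small.* We first show that the current state has $\phi_j\le1+8\tau_k/A_j$ for every $j\ge0$. This holds initially. The only step that can raise $\phi_j$ is a fill step for some $y_l$, where $l$ and $j$ name the same register. At its query point $y_l\le\min\{1,w_l\}$ and $w_j\ge-\tau_k/B_j$. At that point:

- if $j=l$, then $\phi_j\le y_l\le1$;
- if $j>l$, then $2y_j\le2A_l/A_j\le1$, so $\phi_j\le1+\tau_k/B_j$;
- if $j<l$, then $r=3$ and $y_j\le2^{j-l}w_j$, so $\phi_j\le\tau_k/B_j$.

Passing from the query point to the next state adds at most $5\tau_k/A_j$. This proves the bound. Since the registers are nonnegative, it follows that at the current query point

$$
f_j\le\mu_j\big(1+12\tau_k/A_j\big)-\gamma_j\zeta_j.\tag{14}
$$

For $j>k$, (14) and (P3) give $f_j\le\mu_{k+1}(1+13\iota_k)<\mu_{k+1}+\gamma_k/4$.

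For $j\le k-2$, let $l$ be the largest index at most $k$ that names register $j+2$. Then $l\ge j+2$. Also $\tau_k\le\iota_lB_l$, because either $r=2$ or $l\ge k-2$. By (11) and monotonicity, the query point has $b_{j+2}\ge B_l/3$. By (P1),

$$
\frac{\zeta_j}{q_j}\ge\frac{B_l}{3q_jC_j}\ge\max\Big\{\frac{q_j^2}3,\ \frac{\kappa_l^4\tau_k}{3A_j}\Big\}>1+\frac{12\tau_k}{A_j}.
$$

So $f_j<0$. Together with (13), this proves (a).

If the chosen type is $k-1$, then $f_{k-1}\ge\mu_{k+1}\ge\mu_{k-1}-6\gamma_{k-1}$. By (14), the state then has $\zeta_{k-1}\le7$.

*Step 5: counting.* Let $j$ be the type of the current step. No pump step of type $j+1$ has occurred, since it would have made $b_{j+2}\ge B_{j+2}/2$ and hence $\zeta_j>7$. So (10) applies with $i=j+2-r$ to every past step of type $j$. Each of these steps raised $\zeta_j$ by at least $1/(11T_j)$. Thus there were at most $77T_j$ of them, and the current step is regular. ∎

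## D Proof for Theorems 4.1 and 4.2

### D.1 Embedding the blocks

Add one more coordinate $v_i$ to each block. Let $m_i$ be the sum of all squared derivatives in $u_i$ and $v_i$ so far, and let $\varsigma$ be the corresponding sum for the registers. Every gradient below is *pure*: within each block it involves only registers, only $u_i$, or only $v_i$.

We realize these coordinates as linear functions of the parameters so that, under pure gradients, each coordinate of block $i$ moves by $-\alpha$ times its derivative, with

$$
(\epsilon'+m_i+\varsigma)^{-1/2}\le\alpha\le4m_i^{-1/2}.\tag{15}
$$

In each realization, $\alpha$ depends only on the derivatives in block $i$, and no move exceeds four. The coordinates $a_0$ and $b_0$ move equally as long as their derivatives have been equal.

**The sets $\mathcal H\otimes I_n$.** Choose $r$ mutually orthogonal minimal projections $\Pi_i$ and unit vectors $z_i$ in their ranges. Give each of our coordinates its own column of the $d\times n$ parameter matrix, and use the direction $z_i$ in that column if the coordinate is in block $i$. This needs $12$ columns for $r=3$ and $2J+10$ for $r=2$.

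Different columns produce no cross terms. By (4), block $i$ has step size $\eta(\epsilon+\sum_j\|g_j^{(i)}\|_2^2/d_i)^{-1/2}$, where $d_i=n\operatorname{Tr}\Pi_i$ and $g_j^{(i)}$ is the part of the gradient in block $i$. Measure block $i$ in units of $\eta\sqrt{d_i}$. In these units the step size is $(\epsilon\eta^2d_i^2+\sum_j\|g_j^{(i)}\|_2^2)^{-1/2}$. So (15) holds with $\epsilon'=\max_i\epsilon\eta^2d_i^2$. The same computation covers layerwise AdaGrad with layer sizes $d_i\ge4$.

**Diagonal AdaGrad.** Here $r=3$, and we rescale so that $\eta=1$. Give each of the six register coordinates four parameters, and choose three orthonormal vectors in $\{\pm\frac12\}^4$. The first defines the register coordinate. The other two define auxiliary coordinates $\tilde u$ and $\tilde v$. In each block put $u_i=(\tilde u_a+\tilde u_b)/\sqrt2$ and $v_i=(\tilde v_a+\tilde v_b)/\sqrt2$.

A pure gradient has equal absolute values within each group of four. So the group of register coordinate $c$ has the common accumulator $\epsilon'+m_i/8+\varsigma_c/4$, where $\varsigma_c$ sums the squared derivatives in $c$. This gives (15).

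**Two-sided Shampoo.** If the objective depends only on the diagonal entries of the parameter matrix, both Shampoo factors stay diagonal. The update on those entries is then exactly diagonal AdaGrad.

### D.2 Launching the relay near a minimizer

Take $q$ (if $r=3$) or $J$ (if $r=2$) so large that $\epsilon'\le B_0$. Write $v=v_{-1}$ and $h=h_{-1}$, and let $\mathbf e_c$ be the unit vector of coordinate $c$. Starting at the origin, consider the following gradients.

1. Use $-h\mathbf e_v$ once.
2. Use $8\nu h\mathbf e_v-\mathbf e_{a_0}-\mathbf e_{b_0}$ for the $t_1$ steps needed to reach $b_0\ge B_0$, where $\nu=1/(400t_1)$.
3. Use $4\nu h\mathbf e_v+\sum_{i\ne-1}h_i\mathbf e_{v_i}$ once, with the sum over $1-r\le i\le0$.

The motion in block $0$ does not depend on $\nu$, so $t_1$ is well defined. By (15) and the bound on moves, $B_0/4\le t_1\le3B_0^2$.

The mass of block $-1$ stays in $[h^2,2h^2]$, so its step size stays in $[1/(2h),4/h]$. Phase 1 raises $v$ to at least $1/2$. Each step of phase 2 lowers $v$ by between $4\nu$ and $32\nu$, and phase 3 lowers it by between $2\nu$ and $16\nu$. So $v\ge1/3$ after phase 1. At the end, the registers and masses satisfy the initial conditions of a relay run, and $\epsilon'+2t_1\le h_0$.

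Let $v^\circ$ be the value of $v$ just before phase 3, and let $\beta=4\nu^2h$. Define

$$
\ell_1=\beta-hv,\qquad \ell_2=8\nu h(v-v^\circ)-a_0-b_0,\qquad \ell_3=\beta+4\nu h(v-v^\circ)+\sum_{i\ne-1}h_iv_i,
$$

and put $f=\max\{F,\ell_1,\ell_2,\ell_3\}$. Call a vector $\xi$ *small* if each of our coordinates of $\xi$ is at most $\rho/2$ in absolute value.

**Lemma D.1.** *Start at the origin. At each step use the gradient of a piece of $f$ that is maximal at $x_t+\xi_t$, where the $\xi_t$ are arbitrary small vectors. Then the run performs the three phases and continues as a relay run. For every small $\xi$, $f(x_t+\xi)\ge2$ throughout the phases and stages. If $r=3$, also $\liminf_Tf(\bar x_T+\xi)\ge2$.*

**Proof.** We have $\beta=\Omega(hB_0^{-4})$. This is much larger than $B_0$, than $\mu_0$, and than $\rho h_0$. A small perturbation changes each $\ell_i$ by $O(\rho h_0)$. During the three phases $F=O(\mu_0)$, also at perturbed points. At the unperturbed points:

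- in phase 1, $\ell_1=\beta$ and $\ell_2,\ell_3<0$;
- in phase 2, $v-v^\circ\ge4\nu$, so $\ell_2\ge\ell_3+2\beta$, $\ell_3\ge5\beta$ and $\ell_1<0$;
- in phase 3, $\ell_3=\beta$ and $\ell_1,\ell_2\le0$.

So the prescribed gradients are selected.

Afterwards $v\le v^\circ-2\nu$, and $v_i<0$ for $i\ne-1$. Each $\ell_i$ is then at most $-\beta$ as long as $a_0,b_0\ge0$. Pieces of $F$ do not move any $v_i$.

By (P3), a pump step moves $u_i$ by at most $\rho/2$, and it moves it toward zero if $|u_i|>\rho/2$. So $|u_i|\le\rho$ always. By induction on time, Lemma C.1 applies and no $\ell_i$ is selected again.

For the average, let $T$ lie in stage $k\ge2$, and consider the affine function $\ell=\mu_k\phi_k-\gamma_k\zeta_k-\gamma_k\le f$. By Steps 2 and 3 of the proof of Lemma C.1, $\ell\ge2$ at all iterates from the first pump step of type $k-1$ up to time $T$. For large $k$ there are $O(q_k^{-3}T_{k-1})$ earlier iterates, and $\ell\ge-O(1)$ at each of them. Since $T\ge T_{k-1}/72$, we get $f(\bar x_T+\xi)\ge2-O(q_k^{-3})$. Every stage is finite, so $k\to\infty$ as $T\to\infty$. ∎

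Let $x^*$ have $v=5\nu^2$, all $a_k=-\rho$, all $b_k=\rho$, and all other coordinates zero. For small $\xi$, each $\ell_i$ is negative at $x^*+\xi$, and

$$
f_k(x^*+\xi)\le-\frac{\mu_k\rho}{A_k}+\frac{3\gamma_k\rho}{2A_{k+1}}<0 .
$$

So $f(x^*+\xi)=0=f^*$. In our coordinates $\|x^*\|_2\le1/B_0$. For large $q$ or $J$, the distance from the origin to $x^*$ is therefore below $R/2$ in the original units.

### D.3 Conclusion of the proofs

**Proof of Theorem 4.2(a).** Take $r=3$. A run started at a small $\xi$ is the translate by $\xi$ of the run in Lemma D.1 with all $\xi_t=\xi$. Finite sequences of pieces produce only countably many displacements, and $f$ is differentiable outside a null set. So for almost every $\xi$, $f$ is differentiable at every iterate, and its gradient there is that of a maximal piece. Lemma D.1 gives (2). ∎

**Proof of Theorem 4.2(b).** Start at the origin and let $L_t(x)=f(x+\xi_t)$, where the $\xi_t$ are i.i.d. with a symmetric, compactly supported $C^\infty$ density on small vectors. The mean $L$ is convex and smooth, and its Hessian is bounded because $f$ is Lipschitz. We have $L(x^*)=0$, and $L\ge f\ge0$ by Jensen's inequality. Almost surely each $L_t$ is differentiable at $x_t$, so Lemma D.1 gives (2) for $L$. ∎

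**Proof of Theorem 4.1.** Take $r=2$ and $n=2J+10$, and choose the starting point as in the proof of Theorem 4.2(a). The Lipschitz constant is $O(h_0/\eta)=O(q^{12pJ}/\eta)$. The gap is at least two for at least $T_J/72\ge q^{J^2}$ steps. Since $p$ and $q$ are absolute constants, we may take $J=\lfloor c\log K\rfloor$ for a small $c>0$. ∎

## E Proof for Theorem 4.3

Rescale so that $\eta=1$, and use the relay with $r=3$ and $q\ge\max\{d,\epsilon\}$. Since $\mathcal H$ has rank at least six, it contains mutually orthogonal projections $\Pi_{-2},\Pi_{-1},\Pi_0$ that sum to $I$ and have traces $d_i\ge2$. Choose an orthonormal basis $z_1,\dots,z_d$ adapted to them, and place each register on two basis vectors of its block. Let $f$ be $F$ with all $u_i$ set to zero. Start at $a_0=b_0=B_0$, with all other coordinates zero.

**The noise.** Let $g_t=\bar g_t+\chi_t$, where $\bar g_t$ is the gradient of a maximal piece at $x_t$. The signs below are independent and uniform.

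- For $t\le d$, put $\chi_t=\pm h_iz_t$, where $i$ is the block of $z_t$.
- At later pump steps of type $k$, put $\chi_t=\pm s_k\sqrt{d_i}\,z$, where $i$ is block $k+1$ and $z$ cycles through its basis vectors.
- Otherwise put $\chi_t=0$.

These gradients are bounded and conditionally unbiased. Each of the first $d$ steps has length at most $\sqrt d$, since $\|S_t^{-1}g_t\|_2^2=\langle\mathcal E(g_tg_t^\top),S_t^{-2}\rangle\le d$.

**A shadow relay.** At time $d+1$, start a relay run $\hat x_t$ from $x_1$ with masses $m_i=h_i^2$. Use the true iterates as its query points and $\alpha=m_i^{-1/2}$ as its step sizes. This is allowed as long as $\|x_t-\hat x_t\|_2\le\tau_k=\sqrt{B_k}$ in stage $k$. At the first violation, stop the shadow and use exact subgradients from then on. By Lemma C.1(a), it suffices to show that with probability at least $1/2$ there is no violation.

Let $\hat M_t=\sum_im_i\Pi_i\in\mathcal H$. In stage $k$, Lemma C.1 and (P4) give $m_i\approx h_k^2$ and $\sum_{j\le t}\|\bar g_j\|_2^2\lesssim h_k$. The matrix $\sum_{j\le t}\chi_j\chi_j^\top$ differs from $\hat M_t$ only through incomplete cycles, and so by at most $d\sum_js_j^2\le h_k$ in norm. Cauchy–Schwarz on the cross terms then gives $\|M_t-\hat M_t\|\lesssim h_k^{3/2}$.

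Hence $(1-\theta)\hat M_t\preceq M_t\preceq(1+\theta)\hat M_t$ for some $\theta\lesssim h_k^{-1/2}$. The map $\mathcal E$ preserves order and fixes $\hat M_t$, and the inverse square root reverses order. So

$$
\|S_t^{-1}-\hat M_t^{-1/2}\|\lesssim h_k^{-3/2}.
$$

Apart from the first $d$ steps, $\hat x_t-x_t$ is the sum over past steps $j$ of

$$
(S_j^{-1}-\hat M_j^{-1/2})\bar g_j+(S_j^{-1}-S_{j-1}^{-1})\chi_j+S_{j-1}^{-1}\chi_j .
$$

- Over stage $k$, the first terms have total norm $\lesssim T_kh_k^{-3/2}/B_k\lesssim B_k^{1/4}$.
- Since $S_j^{-1}$ decreases, the second terms have total norm at most $\sup_{j>d}\|\chi_j\|_2\operatorname{Tr}S_d^{-1}$. This is at most one by (P3).
- The third terms are martingale differences. Their total variance in stage $k$ is $\lesssim(T_ks_k^2+T_{k-1}s_{k-1}^2)/h_k^2\lesssim1$, with the second summand absent for $k=0$. By Doob's inequality, their partial sums over that stage exceed $B_k^{1/4}$ with probability $\lesssim B_k^{-1/2}$.

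These probabilities sum to less than $1/2$. Outside the exceptional events, the error in stage $k$ is at most $\kappa_k^{O(1)}B_k^{1/4}<\sqrt{B_k}$, so no violation occurs. ∎
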